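# The Cost of Data Attribution in Adaptive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learner affects its future data only through its actions, the interventional effect of a training occurrence is identified from logged runs (Rege, 2026). We determine how many runs are needed. For the two-armed mirror-descent learner of that paper, with horizon $T$ and learning rate $T^{-1/2}$, estimating the effect of one deletion to constant accuracy requires a tower of exponentials of height $(1/2+o(1))T$. Forced exploration removes the obstruction at an exact threshold. A positive exploration floor below one eighth of the learning rate leaves a cost of $\exp(\Theta(\sqrt T))$ runs, and a floor of at least one eighth reduces the cost to a constant. The infinitesimal influence has the same threshold.

## 1 Introduction

Data attribution is useful when it can be computed from records that training has already produced. In adaptive learning this is a demanding requirement. Deleting an observation changes what the learner does next, so the data relevant to the counterfactual may never have been collected.

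Rege [1] formalized this counterfactual and gave a positive answer for the *action-only class*, in which the environment may react to the history but cannot see the learner's state. There the perturbed law of the future is an explicit reweighting of the baseline law, and the attribution target is identified under overlap. It is natural to hope for a finite-sample version. The two learners run the same algorithm and differ by one small update, so their logs might be expected to look alike.

We show that this hope fails for the bandit learner of [1] itself, and we find exactly how much exploration restores it. The mechanism is overshoot. Replay two nearby learners on the same log. When an arm is rewarded, the learner that gave it less probability uses a larger importance weight and moves further. Ordinarily this draws the learners together. If the arm is rare enough, however, they cross and end up further apart. Repeated crossings separate them, after which each alternation of the rewarded arm can exponentiate the logit of one learner while the other remains almost uniform.

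Let $\eta$ be the learning rate, and let the learner give each arm probability at least $\kappa\eta$. Table 1 summarizes the results for $\eta=T^{-1/2}$.

| Exploration floor | Deletion effect | Infinitesimal influence |
|---|---|---|
| $\kappa=0$, the learner of [1] | tower of height $T/2+O(\sqrt T\log T)$ | $\exp\Theta(\sqrt T\log\log T)$ |
| $0<\kappa<1/8$ | $\exp\Theta(\sqrt T)$ | $\exp\Theta(\sqrt T)$ |
| $\kappa\ge 1/8$ | $\Theta(1)$ | $\Theta(1)$ |

*Table 1: Minimax number of logged runs for constant accuracy in the action-only class.*

The lower bounds apply to every estimator, even one that is told that the environment is one of two given deterministic programs. We also prove a tower bound for loss-based Exp3. Since the original Exp3 has $\kappa=1$, two standard algorithms with the same order of regret lie at opposite extremes.

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4–6 treat the tower, the threshold, and the infinitesimal influence. Section 7 covers truncated targets and loss-based updates. All proofs are in the appendices.

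## 2 Related work

The model, the targets, and the change-of-measure and score identities come from [1]. Its analysis of the stable small-step regime also observes that replay does not expand logit perturbations while the policy stays away from zero and one. Our constructions leave that regime. Liu et al. [2] and Gould et al. [3] develop first-order attribution estimators that include the effect on future sampling. Our question is how much logged data any estimator needs.

Off-policy evaluation has lower bounds that are exponential in the horizon [4], including recent ones for history-dependent logging under coverage assumptions [5, 6]. Those constructions choose the logging and target policies. Here both are fixed by a standard algorithm and initially differ by $O(\eta)$, so the environment has to create their disagreement. The statistical reductions we use are standard: two-point testing, truncated importance sampling [7], and the principle that the upper tail of the likelihood ratio governs sample size [8]. The environments are variants of the familiar combination lock.

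The closest work on the dynamics concerns Exp3 [9]. The rapid collapse of its action probabilities is known from the study of its variance [10, Chapter 11]. Aubert, Lehéricy and Reynaud-Bouret [11] use iterated-exponential collapse to show that a constant learning rate is hard to estimate. Asi, Raman and Talwar [12, Section 5.1] give examples in which the per-round privacy loss of Exp3 grows with the horizon. Thus neither rapid collapse nor sensitivity to one observation is new. An attribution lower bound needs an event that is *typical* for the perturbed learner and extremely rare for the baseline. To our knowledge, the resulting tower complexity, its sharp height, and the threshold $1/8$ are new.

## 3 Problem Formulation

### 3.1 The learner and the environment

There are $T=H+1$ rounds, with $H\ge1$. Round $s$ produces $Z_s=(A_s,R_s)\in\{0,1\}^2$. An action-only environment is any collection of reward kernels $P_s(r\mid a,z_{1:s-1})$.

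Let $\sigma(z)=1/(1+e^{-z})$. A learner in state $z\in\mathbb R$ pulls arm 1 with probability
$$\pi(z)=\kappa\eta+(1-2\kappa\eta)\sigma(z),$$
and arm 0 with probability $1-\pi(z)=\pi(-z)$. It starts at $0$ and updates by
$$z\ \longmapsto\ z+\eta w_sR_s\left(\frac{A_s}{\pi(z)}-\frac{1-A_s}{\pi(-z)}\right).\tag{1}$$
The case $\kappa=0$ is the learner of [1, Section 3.2]. The case $\kappa=1$ is the Exp3 algorithm of [9] with exploration parameter $2\eta$.

### 3.2 The targets and their cost

We attribute the first occurrence, conditioning on $Z_1=(1,1)$. The baseline uses weights $w_s=1$. The perturbed learner uses $w_1=1+\epsilon$ instead, where $0<|\epsilon|\le1$. Deletion is $\epsilon=-1$.

On a given log, write $x_s$ and $y_s$ for the baseline and perturbed states before round $s$. Thus $x_2=2\eta$ and $y_2=2\eta(1+\epsilon)$. Let $Q^\epsilon$ be the law of $Z_{2:T}$ when the perturbed learner acts, with expectation $\mathbb E^\epsilon$. Evaluating the final probability of arm 1 gives
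$$\Psi^\epsilon=\mathbb E^\epsilon\,\pi(y_{T+1}),\qquad \Delta^\epsilon=\Psi^\epsilon-\Psi^0,\qquad \mathcal I=\frac{d\Psi^\epsilon}{d\epsilon}\Big|_{\epsilon=0}.$$
The last two quantities are the finite interventional effect and the conditional interventional influence of [1].

Every action has positive probability, so overlap holds. The density $\Lambda=dQ^\epsilon/dQ^0$ is the product of the perturbed-to-baseline action probability ratios. It is a known function of the log, and
$$\Psi^\epsilon=\mathbb E^0[\Lambda\,\pi(y_{T+1})].\tag{2}$$
Both targets are therefore identified in every environment considered below.

Let $N_\epsilon$ be the least $n\ge1$ for which some estimator, given $n$ independent logs from $Q^0$, is within $1/4$ of $\Delta^\epsilon$ with probability at least $2/3$ in every action-only environment. Define $N_{\rm inf}$ in the same way for $\mathcal I$.

Throughout, $\kappa\ge0$ is fixed and $0<\eta\le\eta_0(\kappa)$ is sufficiently small. Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. We put
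$$\ell=\log\frac1\eta,\qquad H_\epsilon=\frac1\eta\log\frac1{\eta|\epsilon|}.$$
Finally, $\operatorname{tow}(0)=1$, $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$, and $\log^*n=\min\{k:\operatorname{tow}(k)\ge n\}$.

## 4 The Tower-Type Cost of a Finite Effect

**Theorem 1 (Sharp tower height).** *Let $\kappa=0$. For all $H\ge1$ and $0<|\epsilon|\le1$,*
$$\frac H2-C(\eta H+H_\epsilon)\ \le\ \log^*N_\epsilon\ \le\ \frac H2+C\sqrt H.$$

The hard environments use only a clock and a pointer into a fixed list of arms. They pay for the next arm on the list and advance the pointer when it is pulled. They differ only in which arm they pay after the list is finished. The perturbed learner usually finishes, while the baseline almost never does.

The constant $1/2$ is the largest rate at which the rewarded arm can typically alternate. Each alternation contributes one level of the tower. Making the perturbation small helps very little: at $\eta=T^{-1/2}$, the height is $(1/2+o(1))T$ whenever $|\epsilon|=e^{-o(\sqrt T)}$.

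**Proposition 1 (Short horizons).** *For every $\kappa\ge0$, if $H\le\ell/(3\eta)$, then $N_\epsilon\le C$.*

For deletion with $\kappa=0$, these results locate the onset of hardness at $H\asymp\ell/\eta$. Increasing the horizon by a constant factor takes the cost from a constant to a tower of height at least $H/4$.

## 5 The Exploration Threshold

**Theorem 2 (Threshold at one eighth).**

*(a) If $0<\kappa<1/8$ and $H\ge CH_\epsilon$, then $e^{c\eta H}\le N_\epsilon\le e^{C\eta H}$.*

*(b) If $\kappa\ge1/8$, then $c\,e^{c\epsilon^2\eta^2H}\le N_\epsilon\le C\,e^{2\epsilon^2\eta^2H}$ for every $H\ge1$.*

To see where $1/8$ comes from, put $J(z)=\eta/\pi(z)$. A reward on arm 1 applies $f(z)=z+J(z)$, and a reward on arm 0 applies $g(z)=-f(-z)$. Since $\pi'(z)=(\pi(z)-\kappa\eta)\sigma(-z)$,
$$f'(z)=1-\sigma(-z)J(z)\bigl(1-\kappa J(z)\bigr),\qquad g'(z)=f'(-z).\tag{3}$$
For $\kappa>0$, the maximum of $J(1-\kappa J)$ is $1/(4\kappa)$. Both maps are therefore nonexpansive when $\kappa\ge1/8$.

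Below the threshold, the slope falls below $-1$ at states where the rewarded arm has probability of order $\eta$. The lower bound shows that an environment can revisit these states without losing the expansion on the way back. The upper bound shows that any positive floor limits the information separating the learners to $O(\eta)$ per round.

## 6 The Cost of the Infinitesimal Influence

**Theorem 3 (Influence).** *Let $H\ge C\ell/\eta$.*

*(a) If $\kappa=0$, then $c\,\eta H\log\ell\le\log N_{\rm inf}\le C\eta H\log\ell$.*

*(b) If $0<\kappa<1/8$, then $c\,\eta H\le\log N_{\rm inf}\le C\eta H$.*

*(c) If $\kappa\ge1/8$, then $N_{\rm inf}\le C(1+\eta^2H)$.*

Passing to the derivative removes the tower but keeps the threshold. The additional factor in (a) comes from jumps between the two nearly deterministic policies. Within a window of order $1/\eta$, such a jump has probability of order $1/\ell$ and multiplies the sensitivity by order $\ell$. A long sequence of these jumps can contribute substantially to the influence while being almost absent from the logs.

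## 7 Truncated Targets and Loss-Based Updates

The depth-$L$ target of [1, Section 8] draws actions from the perturbed policy in rounds $2,\dots,L+1$ and from the replayed baseline policy afterward. Its terminal value is still $\pi(y_{T+1})$, and its finite effect is obtained by subtracting $\Psi^0$.

**Corollary 1 (Cost of recollection depth).** *For $1\le L\le H$, Theorems 1 and 2 and Proposition 1 hold for the depth-$L$ finite effect, with $L$ in place of $H$.*

For the learner of [1], the depth at which deletion effects remain estimable from polynomially many logs is thus of order $\ell/\eta$.

The tower also occurs for loss-based Exp3, which has regret $O(\sqrt T)$ without forced exploration when $\eta\asymp T^{-1/2}$ [10, Chapter 11]. To obtain this algorithm, take $\kappa=0$ and replace $R_s$ by $R_s-1$ in (1). We condition on $Z_1=(0,0)$, which gives the same $x_2$ and $y_2$ as before.

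**Theorem 4 (Loss-based Exp3).** *For this learner, if $H\ge CH_\epsilon$, then $cH\le\log^*N_\epsilon\le H+C$.*

## 8 Conclusion

The action-only assumption makes attribution identifiable, but the cost of estimating it depends on the update rule. For two-armed exponential weights at the usual learning rate, that cost ranges from a constant to a tower of linear height. For reward-based updates, an exploration floor of $\eta/8$ is the exact threshold for constant cost.

These are worst-case results for an occurrence of propensity $1/2$, and the hard environments remember past actions. They do not assert the same hardness for stationary bandits without memory.

## References

[1] A. K. Rege. Data attribution in adaptive learning. arXiv:2604.04892, 2026.

[2] S. Liu, C. Tang, Y. Hu, F. Wu, H. Zhao, J. W. Ma. RL-IF: Tracking non-local training data influence for online reinforcement learning. arXiv:2610.28883, 2026.

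[3] R. Gould, Y. Ye, S. Russell, J. Steinhardt. On-policy counterfactual influence. arXiv:2612.10058, 2026.

[4] L. Li, R. Munos, C. Szepesvári. Toward minimax off-policy value estimation. AISTATS, 2015.

[5] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

[6] Y. Luo et al. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

[7] E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 2008.

[8] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[9] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[10] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

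[11] J. Aubert, L. Lehéricy, P. Reynaud-Bouret. On the convergence of the MLE as an estimator of the learning rate in the Exp3 algorithm. arXiv:2305.06660, 2023.

[12] H. Asi, V. Raman, K. Talwar. Faster rates for private adversarial bandits. arXiv:2505.21790, 2025.

## A Common constructions and reductions

By (3) and $0\le\kappa J<1$, we always have $f'\le1$ and $|f'|\le\max\{1,J\}$. Moreover, $0\le f'\le1$ wherever $J\le1$. The symmetric statements hold for $g$. All $o(1)$ terms refer to $\eta\to0$.

### A.1 Words and steering

A *word* $u$ is a finite sequence of arms. An environment *plays* $u$ by paying reward 1 exactly when the action equals the current letter, and then advancing to the next letter. Once the word is complete, it pays nothing until instructed otherwise.

Unrewarded rounds leave the state unchanged. Completing $u$ therefore takes a state $z$ to a deterministic state $u(z)$, obtained by applying $f$ for each 1 and $g$ for each 0. The waiting times for the letters are independent geometric variables. A letter of probability $p$ has mean waiting time $1/p$ and moves the state by $\eta/p$. Hence
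$$\text{mean duration of a word}=\eta^{-1}\times\text{total distance travelled by the acting learner}.\tag{4}$$

Call $z$ *steerable* if $|z|\le3\ell/2$ and both arms have probability at least $\eta/(3\ell)$. For small $\eta$, every state with $|z|\le\ell+C$ is steerable. To *steer to arm $b$* is to reward arm $b$, and only that arm, in all remaining rounds. Let $V_b(z)$ be the resulting expected terminal value from state $z$, and set $M=\lceil250\ell/\eta\rceil$.

**Lemma 1 (Steering).** *If $z$ is steerable and at least $M$ rounds remain, then $V_1(z)-V_0(z)\ge0.9$.*

*Proof.* When steering to arm 1, the state increases in steps of at most $3\ell$. It reaches $[4,\infty)$ after travelling at most $3\ell/2+4+3\ell\le5\ell$. By (4) and Markov's inequality, this happens within $M$ rounds with probability at least $0.98$. Since $\pi(4)\ge0.97$, we get $V_1\ge0.95$. Symmetrically, $V_0\le0.05$. ∎

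### A.2 Statistical reductions

**Lemma 2 (Lower bounds from a rare event).** *Fix an environment for rounds $2,\dots,m+1$ and an event $E$ determined by those rounds.*

*(a) Suppose $m\le H-M$, $Q^\epsilon(E)\ge0.8$, $Q^0(E)\le0.1$, and $y_{m+2}$ is steerable on $E$. Then $N_\epsilon\ge1/(3Q^0(E))$.*

*(b) Suppose $m\le H-M-1$, the rewarded arms on $E$ spell a fixed word $u$, the state $u(2\eta)$ is steerable, and $Q^0(E)|u'(2\eta)|\ge\eta^{-3}$. Then $N_{\rm inf}\ge1/(3Q^0(E))$.*

*Proof.* We extend the environment in several ways, all of which pay nothing after round $m+1$ outside $E$. For any two extensions, the laws of $n$ baseline logs are within total variation $nQ^0(E)$. If their targets differ by more than $1/2$, an accurate estimator distinguishes them with both error probabilities at most $1/3$. This forces $nQ^0(E)\ge1/3$.

For (a), steer to arm 1 or to arm 0 on $E$. The two values of $\Psi^\epsilon$ differ by at least $0.8\cdot0.9$, and those of $\Psi^0$ differ by at most $0.1$. The effects differ by at least $0.62$.

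For (b), first insert one unrewarded round. On $E$, then steer to arm 0, to arm 1, or to the arm pulled in the inserted round. Index these extensions by $0,1,*$. Put $z^\epsilon=u(2\eta(1+\epsilon))$ and $p=\pi(z^0)$. The contributions outside $E$ cancel, giving
$$\Psi_*^\epsilon-p\Psi_1^\epsilon-(1-p)\Psi_0^\epsilon=Q^\epsilon(E)\,\bigl(\pi(z^\epsilon)-p\bigr)\,(V_1-V_0)(z^\epsilon).$$
The middle factor vanishes at $\epsilon=0$. Steerability gives $\pi'(z^0)\ge\eta^2$, so differentiation yields
$$|\mathcal I_*-p\mathcal I_1-(1-p)\mathcal I_0|\ge Q^0(E)\cdot\eta^2\cdot2\eta|u'(2\eta)|\cdot0.9\ge1.8.$$
Thus $\mathcal I_*$ differs by more than $1/2$ from $\mathcal I_0$ or from $\mathcal I_1$. ∎

**Lemma 3 (Upper bounds from the density).** *If $B\ge1$ and $Q^\epsilon(\Lambda>B)\le1/20$ in every environment, then $N_\epsilon\le151B$. In particular, $N_\epsilon\le Ce^{H\chi}$ if, on every log and in every round,*
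$$\chi_s:=\frac{(\pi(y_s)-\pi(x_s))^2}{\pi(x_s)\pi(-x_s)}\le\chi.$$

*Proof.* Average $\Lambda\mathbf 1\{\Lambda\le B\}\pi(y_{T+1})-\pi(x_{T+1})$ over the logs. By (2), its bias is at most $1/20$. Its second moment is at most $B+1\le2B$. Chebyshev's inequality shows that $n\ge150B$ suffices.

The round-$s$ factor of $\Lambda$ has conditional second moment $1+\chi_s$ under $Q^0$. Hence $\mathbb E^\epsilon\Lambda=\mathbb E^0\Lambda^2\le e^{H\chi}$, and Markov's inequality allows $B=20e^{H\chi}$. ∎

### A.3 Amplifying a perturbation

We need two facts about runs of zeros. For $z\le4\eta$, the step $z-g(z)$ lies in $[\eta,3\eta]$, and it is at most $2\eta$ when $z\le0$. Equation (3) gives the following.

**(D1)** On $(-\infty,4\eta]$, we have $1-3\eta\le g'\le1$. A run of at most $2\ell/\eta$ zeros multiplies distances there by a factor in $[\eta^8,1]$.

**(D2)** For fixed $A$, on $(-\infty,A-\ell]$ we have $1-2e^A\eta^2\le g'\le1$. A run of $O(\ell/\eta)$ zeros multiplies distances there by $1-o(1)$.

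**Lemma 4 (Amplification).** *Let $0\le\kappa<1/8$. There are constants $v_0<0$, $\delta>0$ and $\lambda>1$, with $\delta=3$ when $\kappa=0$, such that every $y\in[0,4\eta]$ admits words $u_0,u_1,\dots$ with these properties.*

*(i) We have $u_k(y)+\ell\in(v_0-2\eta,v_0]$, and the distance travelled from $y$ is at most $2\ell+Ck$.*

*(ii) For $x\in[0,4\eta]$, put $d_k=|u_k(x)-u_k(y)|$. Then $\eta^8|x-y|\le d_0\le|x-y|$, and $\lambda d_k\le d_{k+1}\le Cd_k$ whenever $d_k\le\delta$.*

*In particular, $|u_k'(y)|\ge\eta^8\lambda^k$.*

*Proof.* Uniformly for $v$ in compact sets,
$$J(v-\ell)\to\frac1{\kappa+e^v},\qquad f'(v-\ell)\to1-\frac{e^v}{(\kappa+e^v)^2}.$$
Choose $v_0,\delta$ so that the second limit is below $-1$ on $[v_0-2\delta,v_0+2\delta]$. For $\kappa>0$, take $v_0=\log\kappa$, where the limit is $1-1/(4\kappa)$, and take $\delta$ small. For $\kappa=0$, take $v_0=-7$ and $\delta=3$. For some $\lambda>1$ and all small $\eta$, on this interval we have
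$$-C\le f'(v-\ell)\le-\lambda^2,\qquad c\le J(v-\ell)\le C.$$

Let $u_0$ consist of zeros, stopping when the image of $y$ is first at most $v_0-\ell$. This takes at most $2\ell/\eta$ letters, so (D1) gives the bounds on $d_0$.

To form $u_{k+1}$, append a one to $u_k$, and then append zeros until the same stopping condition holds. This adds at most $C$ to the distance travelled. If $d_k\le\delta$, both states lie in the interval of expansion, so the one multiplies their distance by a factor in $[\lambda^2,C]$. Both are then below $C-\ell$. By (D2), the zeros multiply their distance by a factor in $[1/\lambda,1]$. This proves (i) and (ii). The derivative bound follows by letting $x\to y$. ∎

Apply the lemma with $x=x_2$ and $y=y_2$, and stop at the first $k$ with $d_k>\delta$. Since $|x_2-y_2|=2\eta|\epsilon|$, we have $k\le C\log(1/(\eta|\epsilon|))$. We call this $u_k$ the *separating word*. Its mean duration under $Q^\epsilon$ is at most $CH_\epsilon$. It leaves both states within $C$ of $-\ell$ and more than $\delta$ apart.

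## B Proofs for Section 4

### B.1 Proof of the lower bound in Theorem 1

Here $f(z)=z+\eta+\eta e^{-z}$. We extend the separating word, writing $x$ and $y$ for the baseline and perturbed states after the letters chosen so far.

**Step 1: Order the states.** Initially $|x-y|>3$. If $x>y$, append zeros until $x\le-\ell-2$, and then append a one. The zeros change the gap by a factor $1-o(1)$, and $f'\le1-e^2<-6$ on $(-\infty,-\ell-2]$. In either case we now have $x<y-3$, with both states still within $C$ of $-\ell$.

**Step 2: Return the perturbed learner to the center.** Let $r\in(\ell,2\ell)$ solve $r-\log r=\ell$. Then $\eta e^r=r$ and $f(-r)=\eta$. Since $r-\ell\to\infty$, the point $-r$ lies below $y$ for small $\eta$.

Append zeros until $y\in(-r-2\eta,-r]$. By (D2), we then have $x\le-r-2$. Append a one. We have $|f'|\le3\ell$ on $[-r-2\eta,-r]$, and $f$ is decreasing on $(-\infty,-\ell]$. The new states therefore satisfy
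$$|y|\le7\eta\ell,\qquad x\ge f(-r-2)\ge(e^2-1)r-2\ge4\ell.\tag{5}$$
Steps 1 and 2 move the perturbed learner a total distance $O(\ell)$. By (4) and Markov's inequality, the word built so far takes at most $CH_\epsilon$ rounds with $Q^\epsilon$-probability at least $0.9$.

**Step 3: Alternate.** Append $k+1$ alternating letters $0,1,0,\dots$, and define
$$G(z)=-z+\eta+\eta e^z.$$
Since $g(z)=-G(z)$ and $f(-z)=G(z)$, the first $j$ letters take $z$ to $(-1)^jG^j(z)$. The next letter then has probability $\sigma(-G^j(z))$.

For $t\ge\ell$, we have $G(4t)\ge e^{3t}-4t\ge4e^t$. Induction from (5) gives $G^j(x)\ge4\operatorname{tow}(j)$. Passing the last letter is necessary for completion, so
$$Q^0(\text{the word is completed within $H$ rounds})\le He^{-4\operatorname{tow}(k)}.\tag{6}$$

For the perturbed learner, note that $G$ has a fixed point in $(0,2\eta)$ and that $|G'|\le1-\eta/3$ on $[-1,1]$. Thus (5) gives
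$$|G^j(y)|\le2\eta+9\eta\ell(1-\eta/3)^j.$$
The corresponding waiting time has mean $1+e^{G^j(y)}\le2+2|G^j(y)|$ and variance at most 3. By Chebyshev's inequality, with probability at least $0.9$ the alternating part takes at most
$$(2+4\eta)(k+1)+54\ell+\sqrt{30(k+1)}$$
rounds. Its final state is steerable.

**Step 4: Choose the length.** Set $k=\lfloor H/2-C_1(\eta H+H_\epsilon)\rfloor$, with $C_1$ large. If $k<H/4$, the claimed bound is trivial with $C=3C_1$. Assume therefore that $k\ge H/4$.

Let $E$ be completion within $H-M$ rounds. Since $\sqrt H\le\eta H+1/\eta$, Steps 2 and 3 give $Q^\epsilon(E)\ge0.8$. By (6),
$$Q^0(E)\le4k\,e^{-4\operatorname{tow}(k)}\le\frac1{10\operatorname{tow}(k)}.$$
Lemma 2(a) gives $N_\epsilon\ge\operatorname{tow}(k)$. ∎

### B.2 Proof of the upper bound in Theorem 1

Fix any environment.

**Step 1: Count switches.** Let $b_s$ be the last arm rewarded before round $s$, so $b_2=1$. Call round $s$ a *switch* if $R_s=1$ and $A_s\ne b_s$. Let $K$ be the number of switches, and let $q_s$ be the perturbed learner's probability of arm $1-b_s$.

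A reward increases the probability of the rewarded arm. Hence $q_{s+1}\le1-q_s$ at a switch, and $q_{s+1}\le q_s$ otherwise. In both cases,
$$\mathbf 1\{s\text{ is a switch}\}+q_{s+1}-q_s\le\xi_s:=2(1-q_s)\mathbf 1\{A_s\ne b_s\}.$$
Under $Q^\epsilon$, the variable $\xi_s\in[0,2]$ has conditional mean $2q_s(1-q_s)\le1/2$ and conditional variance at most 1. Sum over $s$ and apply Chebyshev's inequality to the centered martingale. With probability at least $24/25$,
$$K\le H/2+5\sqrt H+1.\tag{7}$$

**Step 2: Bound the density.** The switches divide the rewarded rounds into $K+1$ blocks, each using one arm. Suppose the baseline begins a block with $|x|\le X$. It moves monotonically during the block, in steps of at most $\eta(1+e^X)\le e^X$. Its modulus therefore stays below $(H+1)e^X$.

Define $X_0=H+1$ and $X_{j+1}=(H+1)e^{X_j}$. Then $2X_{j+1}\le e^{2X_j}$, and all baseline states have modulus at most $X=X_{K+1}$. Every baseline action probability is at least $e^{-2X}$, so $\Lambda\le e^{2HX}\le\exp(e^{2X})$. Consequently,
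$$\log^*\Lambda\le K+3+\log^*(2H+2).$$
Combining this with (7) and Lemma 3 proves the bound. ∎

### B.3 Proof of Proposition 1

We first record a bound that will also be used below. Put
$$\omega(z)=\sqrt{\sigma(z)\sigma(-z)},\qquad D(x,y)=\Bigl|\int_x^y\omega(z)\,dz\Bigr|.$$
We have $\pi'(z)\le\omega(z)^2\le\pi(z)\pi(-z)$ and $(\log\omega)'(z)=\sigma(-z)-1/2\in[-1/2,1/2]$. Thus $|\pi(y)-\pi(x)|\le\omega(x)e^{|x-y|/2}D(x,y)$, and
$$\chi_s\le e^{|x_s-y_s|}D(x_s,y_s)^2.\tag{8}$$
Since $\omega\le1/2$, it follows that
$$|x_s-y_s|\le2\eta|\epsilon|\quad\Longrightarrow\quad\chi_s\le2\epsilon^2\eta^2.\tag{9}$$

On $[1-\ell,\ell-1]$, both arms have probability at least $\eta$, so $f',g'\in[0,1]$. If $|z|\le a\le\ell-1$, then $-a\le f(z)\le f(a)\le a+2\eta$, and symmetrically for $g$. By induction, both learners have modulus at most $4\eta+2\eta H\le\ell-1$ throughout. Their distance never increases. Now (9) and Lemma 3 give $N_\epsilon\le Ce^{2\eta^2H}\le C$. ∎

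## C Proof of Theorem 2

**Step 1: The upper bound for $\kappa\ge1/8$.** By (3), both update maps are nonexpansive. Apply (9) and Lemma 3.

**Step 2: The upper bound for $0<\kappa<1/8$.** The function $J$ is decreasing and takes values in $(0,1/\kappa)$. For $x>y$, it follows that $-1/\kappa\le f(x)-f(y)\le x-y$, and likewise for $g$. Hence $|x_s-y_s|\le1/\kappa$ on every log.

We claim that $D(x_s,y_s)\le C\sqrt\eta$ on every log. This holds initially. By symmetry it suffices to consider a reward on arm 1. If $J=J(z)\le1$, then (3) and the concavity of $\log\omega$ give
$$0\le\frac{\omega(f(z))f'(z)}{\omega(z)}\le\exp\Bigl(J\bigl(\sigma(-z)-\tfrac12\bigr)-\sigma(-z)J(1-\kappa J)\Bigr)\le e^{J(\kappa-1/2)}\le1.$$
So if $J\le1$ at both states, the update does not increase $D$.

Otherwise, one state has $\pi<\eta$ and lies below $1-\ell$. After the update, both states lie below $1-\ell+2/\kappa$ and are at most $1/\kappa$ apart. Since $\omega(z)\le e^{z/2}$, their new $D$-distance is at most $C\sqrt\eta$, regardless of its previous value. This proves the claim.

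By (8), $\chi_s\le C\eta$. Lemma 3 gives the upper bound.

**Step 3: A counting test.** Suppose the environment pays nothing for $m=\lfloor H/2\rfloor$ rounds, while the perturbed and baseline probabilities of arm 1 are $p\ne p'$. The number of pulls of arm 1 is binomial under either law. Say that the test passes if this number is within $m|p-p'|/2$ of $mp$. By Bernstein's inequality, the perturbed probability of failing and the baseline probability of passing are both at most
$$\beta=2\exp\left(-\frac{m(p-p')^2}{10\max\{p,p'\}}\right).$$

**Step 4: The lower bounds.** For (a), allow $CH_\epsilon$ rounds for the separating word, so that the perturbed learner completes it with probability at least $0.9$. Then run the test. After completion, both states are within $C$ of $-\ell$ and more than $\delta$ apart. Thus $p,p'\le C\eta$ and $|p-p'|\ge c\eta$, which gives $\beta\le2e^{-c\eta H}$.

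Let $E$ be timely completion followed by passing the test. For $H\ge CH_\epsilon$ with $C$ large enough, at least $M$ rounds remain, $Q^\epsilon(E)\ge0.8$, and $Q^0(E)\le\beta\le0.1$. Lemma 2(a) applies.

For (b), run the test immediately. Now $|p-p'|\ge\eta|\epsilon|/4$. If $\epsilon^2\eta^2H$ exceeds a large constant, then $\beta\le2e^{-c\epsilon^2\eta^2H}\le0.1$ and $H/2\ge M$, so Lemma 2(a) applies. Otherwise the bound follows from $N_\epsilon\ge1$. ∎

## D Proof of Theorem 3

### D.1 Upper bounds

Let $\Gamma_s=\partial_\epsilon y_s|_{\epsilon=0}$, so $\Gamma_2=2\eta$. Differentiating the finite sum (2) gives $\mathcal I=\mathbb E^0Y$, where
$$Y=\pi'(x_{T+1})\Gamma_{T+1}+\pi(x_{T+1})\sum_{s=2}^T\frac{(A_s-\pi(x_s))\pi'(x_s)}{\pi(x_s)\pi(-x_s)}\Gamma_s.\tag{10}$$

**Step 1: A positive floor.** The summands in (10) are martingale differences with conditional variances at most $\Gamma_s^2/4$. Hence $\mathbb E^0Y^2\le\sum_{s=2}^{T+1}\mathbb E^0\Gamma_s^2$.

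If $\kappa\ge1/8$, then $|\Gamma_s|\le2\eta$. Averaging $Y$ over the logs proves (c).

If $0<\kappa<1/8$, then $|\Gamma_s|$ can increase only when an arm of probability below $\eta$ is rewarded, and then by a factor of at most $1/\kappa$. Thus $\mathbb E^0\Gamma_{s+1}^2\le(1+\eta/\kappa^2)\mathbb E^0\Gamma_s^2$. Averaging $Y$ proves the upper bound in (b).

**Step 2: A fractional moment when $\kappa=0$.** Put
$$\alpha=1/\log\ell,\qquad W(z)=\min\{1,e^{3\ell-|z|}\},\qquad\Phi_s=W(x_s)|\Gamma_s|^{1+\alpha}.$$
We claim that $\mathbb E^0\Phi_{s+1}\le(1+e^2\eta)\mathbb E^0\Phi_s$. Unrewarded rounds leave $\Phi$ unchanged. By symmetry, consider a reward on arm 1 at state $z$, and write $J=J(z)$. Note that $z\ge\log\sigma(z)=-\ell-\log J$.

If $J\le1$, then $z\ge-\ell$, so $W(f(z))\le W(z)$. Also $|f'(z)|\le1$, so $\Phi$ does not increase.

The case $J>1$ is possible for at most one arm. This outcome has probability at most $\eta/J$, so its contribution to the conditional expectation of $\Phi_{s+1}$ is at most
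$$\eta J^\alpha\,\frac{W(z+J)}{W(z)}\,\Phi_s.$$
If $J\le\ell^2$, then $W(z)=1$ and $J^\alpha\le e^2$. If $J>\ell^2$, then $W(z)\ge e^z$ gives
$$J^\alpha\frac{W(z+J)}{W(z)}\le Je^{3\ell-2z-J}\le J^3e^{5\ell-J}\le1.$$
This proves the claim.

**Step 3: Clip the estimator.** For $\kappa=0$, the summands in (10) are $(A_s-\sigma(x_s))\Gamma_s$. The conditional mean of $|A_s-\sigma(x_s)|^{1+\alpha}$ is at most $2\omega(x_s)^2\le2W(x_s)$. Also $|\pi'(x_{T+1})\Gamma_{T+1}|^{1+\alpha}\le\Phi_{T+1}$. By convexity,
$$\mathbb E^0|Y|^{1+\alpha}\le\mu:=2(H+1)^2e^{e^2\eta H}.$$
Since $\eta H\ge\ell$, we have $\log\mu\le C\eta H$. Clipping $Y$ to $[-B,B]$, where $B=(20\mu)^{1/\alpha}$, introduces bias at most $\mu/B^\alpha=1/20$. Chebyshev's inequality gives $N_{\rm inf}\le CB^2$, which is the upper bound in (a).

### D.2 Lower bounds

**Step 1: The case $0<\kappa<1/8$.** Play the word $u_k$ of Lemma 4 with $y=2\eta$ and $k=\lfloor c_1\eta H\rfloor$. For small $c_1$ and $H\ge C\ell/\eta$, its mean duration is at most $H/8$. It is therefore completed within $\lfloor H/3\rfloor$ rounds with probability at least $1/2$.

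Let $E$ require this, and also require arm 1 in each of the $j=\lfloor k\log\lambda/(4\ell)\rfloor$ unrewarded rounds following that deadline. After completion, arm 1 has probability in $[\eta^2,\eta^{1/2}]$. Therefore
$$\tfrac12\lambda^{-k/2}\le Q^0(E)\le e^{-\ell j/2}\le e^{-c\eta H}.$$
Moreover, $Q^0(E)|u_k'(2\eta)|\ge\frac12\eta^8\lambda^{k/2}\ge\eta^{-3}$. At least $M+1$ rounds remain, so Lemma 2(b) proves the lower bound in (b).

**Step 2: A word of large jumps for $\kappa=0$.** The map $G$ of Appendix B.1 has a fixed point $z_*\in(\ell,5\ell/4)$, which satisfies $\eta e^{z_*}=2z_*-\eta$. On $\mathcal B=(z_*-2\eta,z_*]$, we have
$$\ell\le G'(z)\le3\ell,\qquad \frac{\eta}{3\ell}\le\sigma(-z)\le\frac\eta\ell.$$
In particular, states with modulus in $\mathcal B$ are steerable.

Starting from $2\eta$, build a word $u$ by appending zeros until the modulus lies in $\mathcal B$. Then repeat the following $k=\lfloor\eta H/1000\rfloor$ times: append the less likely arm, which we call a *jump*, and then append the currently more likely arm until the modulus is again in $\mathcal B$.

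A jump reverses the sign and leaves the modulus in $[z_*-6\eta\ell,z_*]$. Each subsequent letter increases the modulus by an amount in $[\eta,2\eta]$ and has derivative at least $1-\eta$. At most $6\ell$ such letters are needed. Together with (D1), this gives
$$|u'(2\eta)|\ge\eta^8(\ell/2)^k.$$

**Step 3: The probability of completion.** Let $E$ be completion within $\lfloor H/2\rfloor$ rounds. A union bound over the times of the jumps gives
$$Q^0(E)\le\binom Hk(\eta/\ell)^k\le(C/\ell)^k.$$

There are at most $2\ell/\eta+6\ell k$ other letters, each with mean waiting time at most 3. Their total mean is at most $H/8$, so they take at most $H/4$ rounds with probability at least $1/2$. Independently, each jump takes at most $\lceil100/\eta\rceil$ rounds with probability at least $1-e^{-100/(3\ell)}\ge16/\ell$. These events together imply $E$. Hence
$$Q^0(E)|u'(2\eta)|\ge\tfrac12\eta^8\,8^k\ge\eta^{-3}.$$
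Lemma 2(b) gives $N_{\rm inf}\ge\frac13(\ell/C)^k$, which proves the lower bound in (a). ∎

## E Proofs for Section 7

### E.1 Proof of Corollary 1

The density of the depth-$L$ law with respect to $Q^0$ consists of the first $L$ factors of $\Lambda$. Under that law, it has the same distribution as the density in the problem with $L$ future rounds. Lemma 3 uses only this density and the fact that the terminal values are known functions of the log with values in $[0,1]$. The upper bounds follow.

For the lower bounds, use the hard environments with $L$ future rounds and pay nothing afterward. The states then remain fixed, so the depth-$L$ effect equals the effect in the shorter problem. The baseline laws still agree outside the same rare event. ∎

### E.2 Proof of Theorem 4

**Step 1: Adapt the construction.** Reward 1 now leaves the state unchanged, so we exchange the two reward values when playing a word or waiting. Letter 0 applies $z\mapsto z+\eta+\eta e^z$, and letter 1 applies $z\mapsto z-\eta-\eta e^{-z}$. Both maps have derivative at least 1, and (4) still holds.

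To steer to an arm, give reward 0 only to the other arm. From $|z|\le4\eta$, the required level $\pm4$ is passed after distance at most 5. Lemmas 1 and 2(a) therefore hold for these states. Lemma 3 is unchanged.

Build a word of length $\lfloor H/20\rfloor$ by choosing letter 0 when the perturbed state is nonpositive and letter 1 otherwise. Each step is directed toward zero and has size in $(\eta,2\eta]$. Thus $|y|\le4\eta$ throughout, and every five consecutive letters include both arms. Each letter has mean waiting time at most 2. The event $E$ of completion within $\lfloor H/2\rfloor$ rounds has $Q^\epsilon(E)\ge0.8$ by Markov's inequality.

**Step 2: Separate the baseline.** Suppose $d=x-y>0$. The other case follows by exchanging the arms. The gap never decreases, and each letter 0 replaces it by
$$d+\eta e^y(e^d-1)\ge d+\tfrac\eta2(e^d-1).$$
This is at least $(1+\eta/2)d$, so $d\ge4\ell$ after $CH_\epsilon$ zeros. From then on, each zero takes $d=4t$ to at least $e^{3t}/2\ge4e^t$.

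The word contains at least $H/100-2$ zeros. Put $j=\lceil H/200\rceil$. When $H\ge CH_\epsilon$ with $C$ large enough, the baseline state before the last zero is at least $3\operatorname{tow}(j)$. Hence $Q^0(E)\le He^{-3\operatorname{tow}(j)}$, and Lemma 2(a) gives $\log^*N_\epsilon\ge j$.

**Step 3: The upper bound.** If $|x|\le X$ and $X\ge1$, one update leaves $|x|\le X+\eta(1+e^X)\le e^X$. All baseline states therefore have modulus at most $\operatorname{tow}(H)$, and $\Lambda\le\exp(2H\operatorname{tow}(H))$ on every log. Lemma 3 gives $\log^*N_\epsilon\le H+C$. ∎
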